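\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}

\title{Dynamics--Decoupling Control for Formations with Loops:\\ A Topological Criterion and an Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study formations of $n$ agents that measure one regulated variable each, $z=Jy$, and exchange only their delayed control actions. For well-conditioned $J$ and bounded-degree graphs containing the pattern of $J$, linear time-invariant (LTI) sub-controllers can achieve a size-independent $L_2$ gain if and only if $J$ can be deformed into a diagonal matrix, along a path of bounded length that respects the graph and stays uniformly invertible. An explicit relay then decouples the dynamics up to an error proportional to the delay bound, for arbitrary time-varying delays. For short-range formations on a line or a ring, a single number decides the matter. Either the gain is bounded for a suitable fixed radio range, or it grows at least linearly in $n$ for every fixed range. For dense Gaussian $J$ and large $n$, with high probability, every LTI controller made of at most $n^{2-\epsilon}$ scalar filters has gain at least $\exp(n^{\epsilon/13})$, whatever the filter orders and the signals exchanged. A centralized controller achieves an absolute constant.
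\end{abstract}

\section{Introduction}

A vehicle that is told its predecessor's control action can cancel the effect of that action on their spacing. Sab\u{a}u, Mor\u{a}rescu, Bu\c{s}oniu and Jadbabaie \cite{Source} used this to decouple strings of heterogeneous nonlinear agents, so that each spacing loop can be designed separately. The linear theory is in \cite{Coprime}. Exchanging actions in place of internal states was later developed into a general architecture in \cite{NRF}.

The difficulty beyond strings is identified in \cite[Section~IV-B]{Source}. If the regulated variables are $z=Jy$, decoupling amounts to solving $Ju=r$ for the actions $u$, where $r$ collects the locally designed commands. This has to be done causally, from delayed copies of the neighbors' actions. General operators $J$, topologies with loops and time-varying delays are all left open there.

In a string, $Ju=r$ is solved by substitution. With loops, the same rule becomes an algebraic loop, as in the tracking laws of \cite{Ren,Zhao}. Delays turn it into an asynchronous Jacobi iteration, which converges for all delay patterns only under a generalized diagonal dominance condition \cite{Chazan}. Fixed-mode theory \cite{WD,AC} and diagonal stabilization \cite{FF} apply to more general matrices, but give no performance bound that is uniform in the number of agents. Steady-state tests for decentralized control \cite{Bristol,Campo} also concern one plant at a time. The well-known limits on scalability \cite{Seiler,Bamieh,Farnam} stem from relative sensing without a common reference.

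\subsection{Motivation and Scope of Work}

We ask for which formations the exchange of actions gives a performance independent of size. To isolate the effect of causality, we first assume that $J$ and $J^{-1}$ are bounded uniformly in $n$. This covers leader--predecessor following and many formations with loops and weights of either sign. It excludes the pure predecessor string of \cite{Source}, whose matrix has condition number of order $n$. We then turn to dense random $J$ and allow any signals to be exchanged.

Performance is measured by an $L_2$ gain. All lower bounds concern LTI controllers of arbitrary order whose only measurement is $z$.

\subsection{Contributions of the Paper}

\begin{enumerate}
\item Every invertible $J$ admits a causal relay of actions, on its own graph, with a decoupling error proportional to the delay bound. The delays may be unknown and may vary arbitrarily within that bound (Section~\ref{relay}).
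\item For well-conditioned $J$ and bounded degrees, a size-independent gain is achievable exactly when a static homotopy condition holds (Theorem~\ref{main}).
\item For short-range formations on a line or a ring, the only obstruction is the circulation of the relative gain array, provided that the radio range may be enlarged by a size-independent amount. The obstruction is absent on a line. On a ring it can force a gain of order at least $n$, while exchanging measurements gives a bounded gain (Theorem~\ref{ring}).
\item For a typical dense $J$, every LTI controller with $W\ge n$ scalar filters has gain at least $\exp(c(n^2/(W\log n))^{1/12})/(3n^4)$ (Theorem~\ref{dense}). These plants have no fixed modes, so the classical theory regards them as stabilizable without any communication.
\end{enumerate}

To our knowledge these results are new, but several tools are borrowed. Geometrically separated time scales go back to \cite{FF}. The invariant in Section~\ref{lines}, and the cutting argument that shows it is complete, are adapted from the index theory of banded unitary operators \cite{Kitaev,GNVW}. Section~\ref{generic} uses regularized determinants and their concentration, as is usual for non-Hermitian random matrices \cite{BC}. We combine these with subharmonicity in the Laplace variable.

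\subsection{Paper Organization}

Section~\ref{frame} states the problem and Section~\ref{relay} constructs the relay. Section~\ref{design} proves the criterion, and Section~\ref{lines} evaluates it for lines and rings. Section~\ref{generic} proves the exponential bound. Examples follow in Section~\ref{examples}.

\section{General Framework and Problem Statement}\label{frame}

We write $\|\cdot\|$ for the Euclidean and spectral norms. For signals it denotes the $L_2$ norm on an arbitrary interval $[0,t]$, and all signals vanish for $t\le0$. A \emph{signature matrix} is a diagonal matrix with diagonal entries $\pm1$.

\subsection{Formations with Loops}

The followers $k=1,\dots,n$ obey
\[
\dot y_k=v_k,\qquad \dot v_k=f_k(v_k)+a_k+d_k ,
\]
where $d_k$ is a disturbance. Agent $k$ cancels its own known drift by applying $a_k=u_k-f_k(v_k)$, and we call $u_k$ its \emph{action}.

The regulated variables are $z=Jy+J_0y_0-\bar z$. Here $J\in\mathbb{R}^{n\times n}$ is invertible, $y_0$ holds the leaders' positions and $\bar z$ is constant. Replacing $y$ by $y+J^{-1}(J_0y_0-\bar z)$ moves the leaders' accelerations into $d$ and gives
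\begin{equation}\label{plant}
\ddot y=u+d,\qquad z=Jy .
\end{equation}
In the communication graph $\mathcal G$, agent $k$ hears the agents in a set $N_k$. A matrix $X$ \emph{fits} $\mathcal G$ if $X_{kl}=0$ whenever $l\notin N_k$.

\begin{assumption}\label{ass}
In Sections~\ref{relay} and~\ref{design}, $\|J\|,\|J^{-1}\|\le\kappa$, both $I$ and $J$ fit $\mathcal G$, and all in-degrees and out-degrees are at most $\Delta$.
\end{assumption}

\begin{defn}
An \emph{action-exchange controller} with delay $\theta>0$ has the form
\begin{equation}\label{ctrl}
u_k=\sum_{l\in N_k}\Phi_{kl}(s)\big(e^{-\theta s}u_l+\mu_{kl}\big)+\Gamma_k(s)(z_k+\zeta_k).
\end{equation}
The filters $\Phi_{kl},\Gamma_k$ are real, rational and proper, and need not be stable. The signals $\mu$ and $\zeta$ are link and sensor noise. The \emph{gain} $\gamma$ is the closed-loop $L_2$ gain from $w=(d,\mu,\zeta)$ to $(z,u)$. Its infimum over all such controllers is $\gamma^\star(J,\mathcal G)$.
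\end{defn}

If $\gamma<\infty$, the closed-loop transfer matrix is analytic and bounded by $\gamma$ on $\operatorname{Re}s>0$. Since $u+d=s^2J^{-1}z$, letting $s\to0$ shows that $\gamma\ge1$. From $y=J^{-1}z$ and $s^2y=u+d$ we obtain, at every such $s$,
\begin{equation}\label{basic}
(1+|s|^2)\,\|y\|\le3\kappa\gamma\,\|w\| .
\end{equation}

\begin{defn}\label{deform}
An \emph{$L$-deformation} of $J$ is a path of real matrices $X_t$, $0\le t\le1$, that fit $\mathcal G$, such that $X_0$ is a signature matrix, $X_1=J$, and
\[
\|X_t^{-1}\|\le L,\qquad \|X_t-X_{t'}\|\le L|t-t'| .
\]
We write $\ell(J,\mathcal G)\ge1$ for the infimum of such $L$.
\end{defn}

\section{A Causal Relay of the Control Actions}\label{relay}

\begin{prop}\label{exist}
Under Assumption~\ref{ass}, $\ell(J,\mathcal G)<\infty$.
\end{prop}
\begin{IEEEproof}
Move $J$ to $J+\varepsilon I$, with $\varepsilon$ small and all leading principal minors nonzero. For $k=n,\dots,1$ in turn, move row $k$ linearly to $\pm e_k^\top$. The determinant is affine along this segment. At both ends it equals a leading principal minor up to sign, the empty minor being $1$. Choose the sign of $e_k^\top$ so that the two end values have the same sign. The resulting path is piecewise linear and invertible throughout.
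\end{IEEEproof}

Given an $L$-deformation, set
\[
p=\lceil8L^2\rceil,\quad T=\sqrt\Delta\,\theta,\quad T_j=2^jT,
\]
and $D_j=X_{j/p}-X_{(j-1)/p}$ for $1\le j\le p$. Then $\|D_j\|\le1/(8L)$. The relay turns the local commands $r_k$ into actions by
\begin{equation}\label{rel}
\begin{split}
(X_0)_{kk}\,u_k&=r_k-\sum_{j=1}^p x_{jk},\\
T_j\dot x_{jk}+x_{jk}&=\sum_{l\in N_k}(D_j)_{kl}\big[u_l(t-\theta_{kl}(t))+\mu_{kl}\big].
\end{split}
\end{equation}
Agent $k$ runs $p$ first-order filters, transmits only $u_k$, and uses no time stamps. The idea is to traverse the deformation as the frequency decreases: the relay inverts $X_0$ at high frequency and $J$ at zero frequency.

\begin{theorem}\label{relthm}
Let Assumption~\ref{ass} hold. For all measurable delays $\theta_{kl}(t)\in[0,\theta]$ and all commands with $\dot r$ locally in $L_2$, the relay \eqref{rel} satisfies
\begin{equation}\label{dec}
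\|Ju-r\|\le2^p\big(\sqrt\Delta\,\theta\,\|\dot r\|+\|\mu\|\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Define
\[
X(s)=X_0+\sum_{j=1}^p\frac{D_j}{1+T_js}.
\]
For $\operatorname{Re}s\ge0$, let $i$ be the number of indices $j$ with $T_j|s|\le1$. We have $|(1+T_js)^{-1}-1|\le T_j|s|$ for $j\le i$, and $|(1+T_js)^{-1}|\le1/(T_j|s|)$ for $j>i$. Each of the two geometric sums is at most $2$. Hence $\|X(s)-X_{i/p}\|\le1/(2L)$, and $X^{-1}$ is stable with $\|X^{-1}\|_\infty\le2L$.

Equation \eqref{rel} is a linear Volterra equation with a unique solution, and $\dot u$ is locally in $L_2$. Put
\[
\varepsilon_{kl}(t)=u_l(t-\theta_{kl}(t))-u_l(t)+\mu_{kl}(t).
\]
The difference of the first two terms is at most $\int_{t-\theta}^t|\dot u_l|$ in modulus. Young's inequality therefore gives $\|\varepsilon\|\le T\|\dot u\|+\|\mu\|$.

Let $\eta_{jk}=\sum_l(D_j)_{kl}\varepsilon_{kl}$. Then $\|\eta_j\|\le\|\varepsilon\|/(8L)$ and
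\begin{equation}\label{Xu}
X(s)u=r-\sum_j(1+T_js)^{-1}\eta_j .
\end{equation}
Differentiate, and use $\|s/(1+T_js)\|_\infty=1/T_j$ together with $\sum_j1/T_j\le1/T$. This gives
\[
T\|\dot u\|\le2LT\|\dot r\|+\tfrac14\big(T\|\dot u\|+\|\mu\|\big).
\]
So both $T\|\dot u\|$ and $\|\varepsilon\|$ are at most $b=3LT\|\dot r\|+\frac43\|\mu\|$.

Since $J=X_0+\sum_jD_j$, equation \eqref{Xu} yields
\[
Ju-r=\sum_j(1+T_js)^{-1}(T_jD_j\dot u-\eta_j).
\]
The norm of the right side is at most $(2^{p+1}+p)\,b/(8L)$. As $p\le2^{p-1}$ and $L\ge1$, this proves \eqref{dec}.
\end{IEEEproof}

\begin{rem}
The local laws can be designed independently, as in \cite{Source}. Put $\tau=2^pT$. Suppose that each agent chooses a law $r_k$, linear or not, for which the isolated loop $\ddot z_k=r_k+e_k$ satisfies $\|\dot r_k\|\le\beta\|e_k\|$. In the formation $e=(Ju-r)+Jd$. If $\beta\tau<1$ and there is no noise, \eqref{dec} gives
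\[
\|Ju-r\|\le\frac{\beta\tau}{1-\beta\tau}\,\|Jd\| .
\]
The residual coupling is thus $O(\theta)$, with a constant that depends on the formation only through $L$ and $\Delta$.
\end{rem}

\section{Decoupling Control Design: The Criterion}\label{design}

The next theorem shows that every successful action-exchange controller contains a deformation, whether or not it was designed to decouple.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold. There is a constant $C$, depending only on $\kappa$, $\Delta$ and $\theta$, for which the following hold.

\noindent{\bf (A)} If $J$ has an $L$-deformation, some action-exchange controller has gain at most $\exp(CL^2)$. It keeps this bound under all measurable link delays $\theta_{kl}(t)\in[0,\theta]$.

\noindent{\bf (B)} If some action-exchange controller has gain $\gamma$, then $J$ has a $C\gamma\log(2\gamma)$-deformation with $\|X_t\|\le C$ and $\|X_t^{-1}\|\le C\gamma$.

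\noindent{\bf (C)} Over any family of formations with common $\kappa$, $\Delta$ and $\theta$, the optimal gain $\gamma^\star$ is bounded if and only if $\ell$ is bounded.
\end{theorem}
\begin{IEEEproof}
{\bf (A)} Use the relay with $r_k=-K_\omega(s)(z_k+\zeta_k)$, where
\begin{equation}\label{Kw}
K_\omega(s)=\frac{4\omega^3s+\omega^4}{s^2+4\omega s+6\omega^2},\qquad\omega=\frac1{10\tau},
\end{equation}
and $\tau=2^pT$. For constant delays this controller has the form \eqref{ctrl}. With $e=Ju-r$ we have $\ddot z=r+e+Jd$, and so
\[
r=-H(s)\,(e+Jd+s^2\zeta),\qquad H(s)=\frac{4\omega^3s+\omega^4}{(s+\omega)^4}.
\]
Here $\|s^iH\|_\infty\le5\omega^i$ for $0\le i\le3$. Therefore
\[
\|\dot r\|\le5\omega(\|e\|+\kappa\|d\|)+5\omega^3\|\zeta\|,
\]
and \eqref{dec} gives
\[
\|e\|\le\kappa\|d\|+\omega^2\|\zeta\|+2^{p+1}\|\mu\| .
\]
Finally, $u=J^{-1}(r+e)$ and $z=(s^2+K_\omega)^{-1}(e+Jd)-H\zeta$, where $\|(s^2+K_\omega)^{-1}\|_\infty\le11/\omega^2$. Since $p\le9L^2$, the bound follows.

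{\bf (B)} Below, $C$ changes from line to line.

\emph{Step 1: a uniformly invertible path.} Let $E_k=[1,(\Phi_{kl})_{l\in N_k},\Gamma_k]$ be the row of agent $k$'s filters, and let $\mathbf E=\diag(E_1,\dots,E_n)$. Substituting $u=s^2y-d$ in \eqref{ctrl} gives $A(s)y=\mathbf E(s)w'$, where
\[
A(s)=s^2(I-e^{-\theta s}\Phi)-\Gamma J .
\]
The vector $w'$ stacks $d_k$, $\mu_{kl}-e^{-\theta s}d_l$ and $\zeta_k$. Every value of $w'$ arises from some $w$ with $\|w\|\le(1+\sqrt\Delta)\|w'\|$. By \eqref{basic}, $A^{-1}\mathbf E$ is analytic on $\operatorname{Re}s>0$ and
\begin{equation}\label{AE}
(1+|s|^2)\|A^{-1}\mathbf E\|\le M:=3\kappa\gamma(1+\sqrt\Delta).
\end{equation}

Write $A=\mathbf EB$, where $B(s)$ stacks, for each $k$, the rows
\[
s^2e_k^\top,\qquad -s^2e^{-\theta s}e_l^\top\ \ (l\in N_k),\qquad -e_k^\top J .
\]
Now let $s>0$ be real. Multiply $E_k$ by the least common denominator of its entries and normalize it. This gives a real unit row $\hat E_k(s)$ that is smooth on $(0,\infty)$, even at poles of the filters. Put
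\[
\hat A(s)=\diag(\hat E_k(s))\,B(s)/(1+s^2).
\]
This matrix fits $\mathcal G$, and $\|\hat A\|\le C$. Away from the poles, $\mathbf E=D\diag(\hat E_k)$ with $D$ diagonal, and $\diag(\hat E_k)$ has orthonormal rows. Hence
\[
\|\hat A^{-1}\|=(1+s^2)\|A^{-1}D\|=(1+s^2)\|A^{-1}\mathbf E\|\le M .
\]
By continuity the bound holds at the poles too.

\emph{Step 2: its speed.} The matrix $Z_k(s)=(1+s)^2A^{-1}e_kE_k$ is analytic and bounded by $2M$ on the half-plane. Cauchy's estimate gives $\|Z_k'(s)\|\le2M/s$ for $s>0$.

For real $s$ we have $Z_k=x_k\hat E_k$, where the column $x_k$ satisfies $\|x_k\|\ge\|\hat A^{-1}e_k\|\ge1/C$. Since $\hat E_k'$ is orthogonal to $\hat E_k$, it follows that $\|Z_k'\|\ge\|x_k\|\|\hat E_k'\|$. Thus $s\|\hat E_k'\|\le CM$. The derivative of $B/(1+s^2)$ with respect to $\log s$ is bounded by $C$. Consequently $s\|\hat A'(s)\|\le CM$.

\emph{Step 3: its ends.} For $s\le1$, the matrix $\hat A(s)$ is within $Cs^2$ of a diagonal matrix times $J$. For $s\ge1$ it is within $C(s^{-2}+e^{-\theta s})$ of a diagonal matrix. These diagonal matrices have norm at most $1$.

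Take $s_-=1/(CM)$ and $s_+=CM$, with $C$ large. Then $\hat A(s_-)$ and $\hat A(s_+)$ are within $1/(2M)$ of matrices $D_-J$ and $D_+$, with $\|D_\pm^{-1}\|\le2\kappa M$. On $[s_-,s_+]$ the path $\hat A$ has length at most $CM\log M$.

Extend it by straight segments to $D_-J$ and $D_+$, and then to $\sign(D_-)J$ and $\sign(D_+)$. The inverses stay bounded by $CM$. Multiply the whole path on the left by $\sign(D_-)$, reverse it, and parametrize it proportionally to length. This is the required deformation.

{\bf (C)} This follows from (A) and (B).
\end{IEEEproof}

\begin{rem}
The number $\ell$ does not involve the delay. So if a family as in (C) has bounded gain for one constant positive delay, the relay gives it bounded gain for time-varying delays with any fixed upper bound.
\end{rem}

\section{Formations on a Line and on a Ring}\label{lines}

Place the agents on a ring, and let $[k-l]\in(-n/2,n/2]$ be the residue of $k-l$ modulo $n$. A matrix has \emph{range} $h$ if $X_{kl}=0$ for $|[k-l]|>h$. The range of a graph is defined in the same way.

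The numbers $X_{kl}(X^{-1})_{lk}$ form Bristol's relative gain array \cite{Bristol}. Its rows and columns sum to one, so it can be read as a conserved flow between the agents. Its \emph{circulation} is
\begin{equation}\label{nu}
\nu(X)=\frac1n\sum_{k,l}[k-l]\,X_{kl}(X^{-1})_{lk}=\frac1n\tr(\partial X\,X^{-1}),
\end{equation}
where $(\partial X)_{kl}=[k-l]X_{kl}$.

\begin{theorem}\label{ring}
Let $J$ have range $R\ge1$, and let $\|J\|,\|J^{-1}\|\le\kappa$.

\noindent{\bf (A)} If $|\nu(J)|\ge1/2$, then $\gamma^\star\ge cn$ on every graph of range $R'\ge R$. The constant $c>0$ depends only on $R'$, $\kappa$ and $\theta$.

\noindent{\bf (B)} If $|\nu(J)|<1/2$, then $\gamma^\star\le C$ on the graph of all pairs within range $R'$. Here $R'$ depends only on $R$ and $\kappa$, and $C$ only on $R$, $\kappa$ and $\theta$.

\noindent{\bf (C)} If the formation lies on a line, meaning that $J_{kl}=0$ for $|k-l|>R$, then the conclusion of (B) always holds, using only links with $|k-l|\le R'$.
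\end{theorem}

We first show that the circulation is nearly an integer.

\begin{lem}\label{wind}
Let $X$ have range $h\ge1$, with $\|X\|\le a$ and $\|X^{-1}\|\le b$. Suppose that $n\ge4\pi h(h+1)ab$, and set $X[\phi]_{kl}=e^{i\phi[k-l]}X_{kl}$. Then $\det X[\phi]$, $0\le\phi\le2\pi/n$, is a closed curve avoiding $0$. Its winding number $\operatorname{ind}X$ is constant along continuous paths of such matrices and vanishes for diagonal $X$. Moreover,
\[
|\operatorname{ind}X-\nu(X)|\le C_h(ab)^2/n ,
\]
where $C_h$ depends only on $h$.
\end{lem}
\begin{IEEEproof}
Summing over the cyclic diagonals gives $\|X[\phi]-X\|\le h(h+1)a\phi\le1/(2b)$. Hence $\|X[\phi]^{-1}\|\le2b$. The curve closes because $X[2\pi/n]=UXU^{-1}$ with $U=\diag(e^{2\pi ik/n})$. The claims on paths and on diagonal matrices follow. Finally,
\[
\operatorname{ind}X=\frac1{2\pi}\int_0^{2\pi/n}\tr\big((\partial X)[\phi]\,X[\phi]^{-1}\big)\,d\phi ,
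\]
and the matrix under the trace is within $C_h(ab)^2/n$ of $\partial X\,X^{-1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{ring}]
Let $n_0$ be large in terms of $R$ and $\kappa$. For $n\le n_0$, part (A) follows from $\gamma^\star\ge1$. Parts (B) and (C) then follow by taking $R'\ge n_0$. Indeed, all matrices fit the graph, so we can move $J$ linearly to its orthogonal polar factor and rotate that factor to a signature matrix.

Now let $n>n_0$. By Lemma~\ref{wind}, $\operatorname{ind}J=0$ exactly when $|\nu(J)|<1/2$.

{\bf (A)} Enlarge the graph to all pairs within range $R'$. A controller with gain $\gamma$ gives the path of Theorem~\ref{main}(B), on which $\|X_t\|\le C$ and $\|X_t^{-1}\|\le C\gamma$. If $n\ge4\pi R'(R'+1)C^2\gamma$, Lemma~\ref{wind} applies along the whole path and gives $\operatorname{ind}J=0$. This is a contradiction.

{\bf (B)} We construct a deformation and apply Theorem~\ref{main}(A). All constants in $O(\cdot)$ are absolute.

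\emph{Step 1: a nearly orthogonal matrix.} Move $J$ linearly to $J/\kappa$, and then iterate $F\mapsto F(3I-F^\top F)/2$. The iterates, and the segments between them, have singular values in $[\kappa^{-2},1]$. Each step triples the range. It also at least squares the defect $\|I-F^\top F\|$, because
\[
1-\tfrac14x(3-x)^2=\tfrac14(1-x)^2(4-x).
\]
After a number of steps depending only on $R$ and $\kappa$, we reach a matrix $F$ of range $h$ and defect $\varepsilon$, with $\varepsilon h^2$ below any prescribed absolute constant. For $n_0$ large, Lemma~\ref{wind} gives $\operatorname{ind}F=0$ and $|\nu(F)|\le1/4$.

\emph{Step 2: the flow through a cut.} For the cut between $c$ and $c+1$, define
\[
\psi_c=\sum_{l\le c<k}(F_{kl}^2-F_{lk}^2),
\]
where the sum runs over pairs within range $h$ that straddle the cut. Then
\[
\psi_c-\psi_{c-1}=(F^\top F-FF^\top)_{cc}=O(\varepsilon).
\]
Since $F^{-1}=F^\top+O(\varepsilon)$, equation \eqref{nu} gives
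\begin{equation}\label{avg}
\frac1n\sum_c\psi_c=\nu(F)+O(\varepsilon h^2).
\end{equation}

Split the ring into consecutive segments $\mathcal S_1,\dots,\mathcal S_{2q}$ of lengths between $2h$ and $4h$, with $q\ge4$ even. Form the two staggered partitions
\[
\mathcal A_i=\mathcal S_{2i-1}\cup\mathcal S_{2i},\qquad \mathcal B_i=\mathcal S_{2i}\cup\mathcal S_{2i+1}.
\]
Let $P$ be the coordinate projection onto the $\mathcal A_i$ with $i$ even. Put $Q=FPF^\top$, so that $\|Q^2-Q\|\le\varepsilon$.

An entry of $Q$ joining $\mathcal B_i$ to $\mathcal B_{i+1}$ involves only columns of $F$ in $\mathcal A_{i+1}$. The corresponding block of $Q$ is therefore either zero or the same block of $FF^\top-I$. Blocks joining nonadjacent sets vanish. Hence $Q$ is within $O(\varepsilon)$ of its block-diagonal part. Rounding the eigenvalues of that part gives an orthogonal projection $\bigoplus_iQ_i=Q+O(\varepsilon)$, with $Q_i$ acting on $\mathcal B_i$.

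Let $P_i$ be the restriction of $P$ to $\mathcal B_i$, and let $c_i$ be the cut between $\mathcal A_i$ and $\mathcal A_{i+1}$. The rows of $F$ have squared norm $1+O(\varepsilon)$. Taking the trace of $Q$ over $\mathcal B_i$ thus gives
\[
\operatorname{rank}Q_i-\operatorname{rank}P_i=(-1)^i\psi_{c_i}+O(\varepsilon h).
\]
So each $\psi_{c_i}$ is within $O(\varepsilon h)$ of an integer. Consecutive ones differ by $O(\varepsilon h)$, so this integer is the same for all $i$. Every $\psi_c$ is then within $O(\varepsilon h)$ of it. By \eqref{avg} and $|\nu(F)|\le1/4$, the integer is zero. Thus $Q_i$ and $P_i$ have equal rank.

\emph{Step 3: two rotations.} Choose orthogonal $V_i$ with $V_iQ_iV_i^\top=P_i$. Changing the sign of one row if necessary, assume $\det V_i=1$. Then $\bigoplus_iV_i=e^{\Omega}$, where $\Omega$ is skew-symmetric and block diagonal, with $\|\Omega\|\le\pi$. The path $e^{t\Omega}F$ has range $9h$ and ends at $F'=e^\Omega F$.

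We have $F'PF'^\top=P+O(\varepsilon)$, and hence $F'P-PF'=O(\varepsilon)$. The columns of $F'$ indexed by $\mathcal A_i$ are supported in $\mathcal B_{i-1}\cup\mathcal B_i$. This set meets no other $\mathcal A_j$ of the same parity as $i$. It follows that
\[
PF'P+(I-P)F'(I-P)=F'+O(\varepsilon)
\]
is block diagonal for the partition $(\mathcal A_i)$. So is its orthogonal polar factor, which also equals $F'+O(\varepsilon)$.

Move $F'$ linearly to this factor, and rotate each block to a signature matrix along a path of length at most $\pi$. The complete path has range $9h$. Its length and its inverses are bounded in terms of $R$ and $\kappa$.

{\bf (C)} On a line, $\partial J=\Lambda J-J\Lambda$ with $\Lambda=\diag(1,\dots,n)$. Hence $\nu(J)=0$. In the construction above, let $\mathcal S_1$ start at agent $1$. The matrix $F$ has no entries across the cut between $n$ and $1$, so $Q_q=P_q$ and we may take $V_q=I$. Then no matrix on the path has an entry across that cut.
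\end{IEEEproof}

\begin{rem}\label{meas}
The obstruction in (A) is specific to the exchange of actions. Suppose that $z_k$ is sent to the agents $l$ with $J_{kl}\neq0$, and apply
\[
u=-\omega^2\,\frac{1+s/\omega}{1+s/(2\omega)}\,e^{-\theta s}J^\top z .
\]
The loop splits along the singular values $\sigma\in[1/\kappa,\kappa]$ of $J$. Without delay, each mode has the Hurwitz polynomial $x^3/2+x^2+\sigma^2x+\sigma^2$ in $x=s/\omega$. The loop transfer is strictly proper and $\sigma$ ranges over a compact set. One sufficiently small value of $\omega\theta$ therefore keeps all modes stable, with a gain bounded independently of $n$.
\end{rem}

\section{An Exponential Barrier for Dense Formations}\label{generic}

We now let $J$ be dense, remove the link noise, and allow the sub-controllers to exchange any signals, with or without delay.

\begin{defn}
A \emph{network of $W$ filters} is a directed graph with at most $W$ edges. It has $n$ input nodes without incoming edges, $n$ output nodes, and any number of other nodes. Each edge carries a scalar transfer function that is meromorphic on $\operatorname{Re}s>0$. Each non-input node sums its incoming signals, and the determinant of these equations is not identically zero.

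The network defines a controller $u=K(s)(z+\zeta)$. Its gain $\gamma$ is the closed-loop $L_2$ gain from $(d,\zeta)$ to $(z,u)$.
\end{defn}

This class contains \eqref{ctrl}, with $W\le n(\Delta+1)$. It also contains the sparse implementations of \cite{NRF} and LTI schemes that pass internal states.

Two facts put the result in context. First, \eqref{plant} has no fixed modes for diagonal controllers. The rank test of \cite{AC} at $s=0$ gives $2n$ for every partition of the agents, because the rows of $J$ are independent. So $n$ filters suffice for stability \cite{WD}.

Second, $2n^2+n$ filters suffice for a gain bounded by an absolute constant. Diagonalize $J$ by its singular value decomposition, and close the mode with singular value $\sigma$ by $-K_1(s/\sqrt\sigma)$, with $K_1$ from \eqref{Kw}. Rescaling time shows that the gain of this mode does not depend on $\sigma$.

\begin{theorem}\label{dense}
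Let $J$ have independent $N(0,1/n)$ entries. There are absolute constants $c,C>0$ such that the following holds with probability at least $1-C/n$. For every $W\ge n$, every network of $W$ filters, which may depend on $J$, has gain
\begin{equation}\label{expo}
\gamma\ \ge\ \frac1{3n^4}\exp\bigg(c\Big(\frac{n^2}{W\log n}\Big)^{1/12}\bigg).
\end{equation}
\end{theorem}

The proof attaches to the controller a number $\rho(s)\in[0,1]$. This number equals $0$ for large $s$ and is close to $1$ for small $s$. Stability forces it to change very slowly with $\log s$, so the controller must act over a very wide band of frequencies. In this section all constants are absolute.

\subsection{Determinants of Random Closed Loops}

For complex $n\times n$ matrices $X,Y$ with $[X,Y]$ of full row rank, define
\[
\varphi(\xi)=\frac1n\log\det(XX^*+\xi YY^*)-\xi,\qquad\xi\ge0 .
\]
Let $\varphi^\star$ denote its maximum.

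\begin{lem}\label{conc}
The function $\varphi$ has a unique maximizer $\rho$, which lies in $[0,1]$. With $x=\xi-\rho$,
\begin{equation}\label{gap}
\varphi(\xi)\le\varphi^\star+\log(1+x)-x .
\end{equation}
In particular, $\varphi(\xi)\le\varphi^\star-x^2/4$ for $\xi\in[0,1]$.
\end{lem}
\begin{IEEEproof}
By simultaneous diagonalization, the determinant is a positive constant times $\prod_k(1-b_k+\xi b_k)$, with $b_k\in[0,1]$. So $\varphi$ is concave and $\varphi'(1)\le0$. It therefore has a maximizer $\rho\in[0,1]$.

Let $m_k=b_k/(1-b_k+\rho b_k)$, with mean $\bar m$. Then $\bar m=1$ if $\rho>0$, and $\bar m\le1$ if $\rho=0$. Jensen's inequality gives
\[
\varphi(\xi)-\varphi^\star=\frac1n\sum_k\log(1+xm_k)-x\le\log(1+x\bar m)-x .
\]
This proves \eqref{gap}, and with it uniqueness.
\end{IEEEproof}

\begin{lem}\label{moment}
Let $XX^*+YY^*=I$ and $Z=X+YJ$. For $0\le\beta\le1/2$,
\[
e^{n\varphi^\star}\le\E\det(ZZ^*+\beta^2I)\le en\,e^{n\varphi^\star+Cn\beta}.
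\]
\end{lem}
\begin{IEEEproof}
Let $H$ be any matrix with $n$ columns and independent $N(0,1/n)$ entries. Its distinct minors are orthogonal in $L_2$. A minor of order $j$ has second moment $j!/n^j=n\int_0^\infty\xi^je^{-n\xi}d\xi$. The Cauchy--Binet formula therefore gives, for fixed $X'$ and $Y'$ of compatible sizes,
\begin{multline}\label{CB}
\E|\det(X'+Y'H)|^2\\
=n\int_0^\infty e^{-n\xi}\det(X'X'^*+\xi Y'Y'^*)\,d\xi .
\end{multline}
Thus $\E|\det Z|^2=n\int_0^\infty e^{n\varphi}$. The determinant is nondecreasing in $\xi$, so integrating over $\xi\ge\rho$ bounds this below by $e^{n\varphi^\star}$. By \eqref{gap} and $\int_{-1}^\infty(1+x)e^{-x}dx=e$, it is at most $en\,e^{n\varphi^\star}$.

Now let $H$ be an independent copy of $J$. Apply \eqref{CB} with $Z$ fixed and keep only $\xi\ge\beta$. This gives
\[
\det(ZZ^*+\beta^2I)\le e^{n\beta}\,\E_H|\det(Z+\sqrt\beta H)|^2 .
\]
Take the expectation over $J$ as well. By \eqref{CB} with $Y'=[Y,\sqrt\beta I]$, the last factor becomes
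\[
n\int_0^\infty e^{-n\xi}\det(XX^*+\xi YY^*+\xi\beta I)\,d\xi .
\]
Since $I=XX^*+YY^*$, the matrix here is at most
\[
e^{\xi\beta}\,\frac{1+\beta}{1-\beta}\,\big(XX^*+\xi(1-\beta)YY^*\big).
\]
After the substitution $\xi'=\xi(1-\beta)$, the integral is at most $e^{Cn\beta}\E|\det Z|^2$.
\end{IEEEproof}

Call $(X,Y)$ \emph{$W$-realizable} if $XX^*+YY^*=I$ and $[X,Y]$ has the same row space as $[I,K]$, where $K$ is the matrix of a network of $W$ constant complex gains.

\begin{lem}\label{uniform}
With probability at least $1-C/n$, we have $\|J\|\le3$ and $\|J^{-1}\|\le n^2$, and the following holds. Let $W\ge n$ satisfy
\[
\delta:=(W\log n/n^2)^{1/4}\le1/4 .
\]
Then for all $W$-realizable $(X,Y)$ and all $M\ge3$ with $\|(X+YJ)^{-1}\|\le M$,
\begin{equation}\label{unif}
\Big|\frac2n\log|\det(X+YJ)|-\varphi^\star\Big|\le C\delta\log M .
\end{equation}
\end{lem}
\begin{IEEEproof}
The two norm bounds fail with probability at most $e^{-n/2}$ \cite{DS} and $2.35/n$ \cite{SST}, respectively. We may assume $n\ge3$, so that $\delta^4\ge(\log n)/n\ge1/n$. Write $Z=X+YJ$ and
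\[
F_\beta=\frac1n\log\det(Z^*Z+\beta^2I),\qquad\beta\in\{\delta,2\delta\}.
\]

\emph{Step 1: one pair.} The function $\sigma\mapsto\log(\sigma^2+\beta^2)$ is $1/\beta$-Lipschitz. The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $F_\beta$ is a $1/(n\beta)$-Lipschitz function of the standard Gaussian matrix $\sqrt nJ$.

Gaussian concentration \cite{Ledoux} gives, for all real $\lambda$,
\[
\log\E e^{\lambda(F_\beta-\E F_\beta)}\le\lambda^2/(2n^2\beta^2).
\]
Take $\lambda=n$, and use Jensen's inequality and Lemma~\ref{moment}. This yields $|\E F_\beta-\varphi^\star|\le C\delta$. Optimizing over $\lambda$ gives, for $a>0$,
\begin{equation}\label{tail}
\Pr\big(|F_\beta-\E F_\beta|>a\delta\big)\le2e^{-a^2W\log n/2}.
\end{equation}

\emph{Step 2: all pairs.} Let $\Pi=[X,Y]^*[X,Y]$, the orthogonal projection determined by the row space. Then
\[
Z^*Z=[I,J^\top]\,\Pi\,[I,J^\top]^\top .
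\]
Changing $\Pi$ by $1/n$ in norm thus changes $F_\beta$ by at most $(1+\|J\|^2)/(n\delta^2)\le(1+\|J\|^2)\delta$. It changes $\E F_\beta$ by at most $C\delta$.

We claim that the projections of $W$-realizable pairs have a $1/n$-net of size $e^{CW\log n}$. Only $4W$ nodes can matter, so there are at most $(4W)^{2W}$ graphs. For each graph, Cramer's rule gives $K=N/g$, where $g$ and the entries of $N$ are polynomials of degree at most $W$ in the gains. With $G=[gI,N]$ we have $\Pi=G^*(GG^*)^{-1}G$. The real and imaginary parts of its entries are therefore ratios of polynomials of degree at most $2nW$ in $2W$ real variables, with a positive denominator.

Compare each of these $8n^2$ numbers with all multiples of $1/(3n^2)$ in $[-1,1]$. The outcomes are the signs of $O(n^4)$ polynomials, and they determine $\Pi$ to within $1/n$. By \cite{Warren,PR}, $m\ge k$ polynomials of degree at most $D$ in $k$ real variables realize at most $(CDm/k)^k$ sign vectors. Since $W\le n^2$, choosing one pair for each graph and sign vector proves the claim.

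Apply \eqref{tail} with a large constant $a$. Take a union bound over the net, over both values of $\beta$, and over $W$. Outside an event of probability $C/n$, every $W$-realizable pair then satisfies
\begin{equation}\label{both}
|F_\delta-\varphi^\star|\le C\delta,\qquad|F_{2\delta}-\varphi^\star|\le C\delta .
\end{equation}

\emph{Step 3: removing the regularization.} For $\sigma\ge1/M$,
\[
0\le\log\frac{\sigma^2+\delta^2}{\sigma^2}\le C\log M\cdot\log\frac{\sigma^2+4\delta^2}{\sigma^2+\delta^2}.
\]
Indeed, for $\sigma\ge\delta$ the first ratio is at most the second. For $\sigma<\delta$ the first is at most $1+M^2$ and the second is at least $5/2$. Averaging over the singular values of $Z$ gives
\[
0\le F_\delta-\frac2n\log|\det Z|\le C\log M\,(F_{2\delta}-F_\delta).
\]
Together with \eqref{both}, this proves \eqref{unif}.
\end{IEEEproof}

\subsection{From Determinants to Bandwidth}

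\begin{IEEEproof}[Proof of Theorem~\ref{dense}]
Work on the event of Lemma~\ref{uniform}, with $\kappa=n^2$. If $\delta>1/4$, then \eqref{expo} follows from $\gamma\ge1$ for small $c$. So let $\delta\le1/4$ and $\gamma<\infty$, and put $M=3\kappa\gamma$.

With $A=s^2I-KJ$, the closed loop is $y=A^{-1}(d+K\zeta)$. The derivation of \eqref{basic} applies unchanged. Hence
\[
X(s)=s^2A^{-1},\qquad Y(s)=-A^{-1}K
\]
are analytic on $\operatorname{Re}s>0$ and satisfy
\begin{equation}\label{XY}
\begin{gathered}
X+YJ=I,\qquad\|[X,Y]\|\le M,\\
\|X\|\le M|s|^2,\qquad\|Y\|\le M/|s|^2 .
\end{gathered}
\end{equation}
Write $\varphi(s,\xi)$, $\varphi^\star(s)$ and $\rho(s)$ for the quantities attached to $(X(s),Y(s))$. The last two are continuous in $s$.

\emph{Step 1: $\varphi^\star$ is nearly zero.} Let $S=(XX^*+YY^*)^{1/2}$. Outside a discrete set of $s$, the matrix $[X,Y]$ has the row space of $[I,-K/s^2]$. The factor $-1/s^2$ can be absorbed in the edges leaving the input nodes. So $(S^{-1}X,S^{-1}Y)$ is $W$-realizable.

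For this pair $Z=S^{-1}$ and $\|Z^{-1}\|\le M$. Its function $\varphi$ equals $\varphi(s,\cdot)+\frac2n\log|\det Z|$. By \eqref{unif} and continuity,
\[
|\varphi^\star(s)|\le\eta:=C\delta\log M\qquad(\operatorname{Re}s>0).
\]

\emph{Step 2: $\rho$ varies slowly.} For fixed $\xi$, the determinant $\det(XX^*+\xi YY^*)$ is a sum of squared moduli of analytic functions, by Cauchy--Binet. Its logarithm is therefore subharmonic.

Fix $s_0>0$, and let $\mathcal D$ be the disc with center $s_0$ and radius $s_0/2$. The mean of $\varphi(s,\rho(s_0))$ over $\mathcal D$ is at least $\varphi^\star(s_0)\ge-\eta$. On the other hand, Lemma~\ref{conc} gives
\[
\varphi(s,\rho(s_0))\le\eta-\tfrac14\big(\rho(s)-\rho(s_0)\big)^2 .
\]
Thus the mean of $(\rho(s)-\rho(s_0))^2$ over $\mathcal D$ is at most $8\eta$.

The discs for $s_0$ and $5s_0/4$ both contain the disc with center $9s_0/8$ and radius $s_0/4$. The triangle inequality in $L_2$ of that disc yields
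\begin{equation}\label{slow}
|\rho(5s_0/4)-\rho(s_0)|\le C\sqrt\eta .
\end{equation}

\emph{Step 3: $\rho$ must change.} If $s\ge2\sqrt{\kappa M}$, then $\|Y\|\le1/(4\kappa)$. Since $X=I-YJ$, we get $\|X^{-1}Y\|\le1/3$. Hence $\partial_\xi\varphi<0$ at $\xi=0$, and $\rho(s)=0$.

If $0<s\le1/(2\sqrt{\kappa M})$, then $\|X\|\le1/(4\kappa)$. Since $Y=(I-X)J^{-1}$, we get $\|Y^{-1}X\|\le1/3$. Hence $\partial_\xi\varphi\ge(\xi+1/9)^{-1}-1$, and $\rho(s)\ge8/9$.

The two ranges are joined by at most $C\log(\kappa M)$ steps of \eqref{slow}. Consequently
\[
\tfrac89\le C\sqrt{\delta\log M}\,\log(\kappa M).
\]
This gives $\log(\kappa M)\ge c\,\delta^{-1/3}$. As $\kappa M=3n^4\gamma$, we obtain \eqref{expo}.
\end{IEEEproof}

\section{Examples and Further Considerations}\label{examples}

\subsection{A Loop That Defeats Direct Substitution}

Let $J=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$. If each agent solves its own row using the other's delayed action, the characteristic function is $1-4e^{-2\theta s}$. It is unstable for every $\theta>0$.

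Along the segment from $\diag(1,-1)$ to $J$, however, the determinant is $-1+2t-4t^2<0$. The segment is thus a deformation, and \eqref{rel} decouples this formation up to $O(\theta)$. More generally, a straight segment works whenever $\Sigma J+J^\top\Sigma$ is positive definite for some signature matrix $\Sigma$.

\subsection{A Ring with a Common Leader}

Let the agents regulate
\[
z_k=(1-a)(y_k-y_0)+a(y_k-y_{k^-})-\bar z_k ,
\]
where $k^-$ is the predecessor of $k$ on a ring of $n\ge3$ agents, and $0<a\neq1$. The singular values of $J$ lie in $[\,|1-a|,\,1+a\,]$. Inverting this circulant matrix gives
\[
\nu(J)=\frac{a^n}{a^n-1}.
\]
For $a<1$, the segment from $I$ to $J$ gives a size-independent gain using predecessor links only. For $a>1$, every action-exchange controller of fixed range has gain at least $cn$, even with links in both directions and different filters at every agent. By Remark~\ref{meas}, sending $z_k$ to agent $k^-$ removes this growth.

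\section{Conclusions}

Invertibility of $J$ is enough for causal approximate decoupling of any one formation. For well-conditioned formations of bounded degree, a size-independent gain under LTI action exchange is equivalent to a uniform deformation of $J$ into a diagonal matrix within the graph. On rings the only obstruction is an integer, once the radio range may be enlarged by a fixed amount. For typical dense $J$, no LTI network of $n^{2-\epsilon}$ filters achieves even a polynomial gain.

The bounds are asymptotic, and we do not claim that $\exp(CL^2)$ or the exponent $1/12$ is sharp. The lower bounds do not cover time-varying or nonlinear controllers, which can multiplex several signals on one link. A uniform criterion for ill-conditioned families, such as long predecessor strings, remains open. So does the classification of the obstructions on lattices of higher dimension.

\begin{thebibliography}{99}
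\bibitem{Source} \c{S}.~Sab\u{a}u, I.-C.~Mor\u{a}rescu, L.~Bu\c{s}oniu, and A.~Jadbabaie, ``Dynamics-decoupling control for strings of heterogenous nonlinear autonomous agents,'' arXiv:1602.04146.
\bibitem{Coprime} \c{S}.~Sab\u{a}u, C.~Oar\u{a}, S.~Warnick, and A.~Jadbabaie, ``Optimal distributed control for platooning via sparse coprime factorizations,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{NRF} \c{S}.~Sab\u{a}u, A.~Speril\u{a}, C.~Oar\u{a}, and A.~Jadbabaie, ``Network realization functions for optimal distributed control,'' arXiv:2112.09093.
\bibitem{Ren} W.~Ren, ``Multi-vehicle consensus with a time-varying reference state,'' \emph{Syst. Control Lett.}, vol.~56, 2007.
\bibitem{Zhao} S.~Zhao, ``Affine formation maneuver control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{Chazan} D.~Chazan and W.~Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.}, vol.~2, 1969.
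\bibitem{WD} S.-H.~Wang and E.~J.~Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, 1973.
\bibitem{AC} B.~D.~O.~Anderson and D.~J.~Clements, ``Algebraic characterization of fixed modes in decentralized control,'' \emph{Automatica}, vol.~17, 1981.
\bibitem{FF} M.~E.~Fisher and A.~T.~Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, 1958.
\bibitem{Bristol} E.~H.~Bristol, ``On a new measure of interaction for multivariable process control,'' \emph{IEEE Trans. Autom. Control}, vol.~11, 1966.
\bibitem{Campo} P.~J.~Campo and M.~Morari, ``Achievable closed-loop properties of systems under decentralized control: Conditions involving the steady-state gain,'' \emph{IEEE Trans. Autom. Control}, vol.~39, 1994.
\bibitem{Seiler} P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
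\bibitem{Bamieh} B.~Bamieh, M.~R.~Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{Farnam} A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858.
\bibitem{Kitaev} A.~Kitaev, ``Anyons in an exactly solved model and beyond,'' \emph{Ann. Phys.}, vol.~321, 2006, Appendix~C.
\bibitem{GNVW} D.~Gross, V.~Nesme, H.~Vogts, and R.~F.~Werner, ``Index theory of one dimensional quantum walks and cellular automata,'' \emph{Commun. Math. Phys.}, vol.~310, 2012.
\bibitem{BC} C.~Bordenave and D.~Chafa\"i, ``Around the circular law,'' \emph{Probab. Surveys}, vol.~9, 2012.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
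\bibitem{SST} A.~Sankar, D.~A.~Spielman, and S.-H.~Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, 2006.
\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{Warren} H.~E.~Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{PR} R.~Pollack and M.-F.~Roy, ``On the number of cells defined by a set of polynomials,'' \emph{C. R. Acad. Sci. Paris}, vol.~316, 1993.
\end{thebibliography}
\end{document}
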